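# The Breakdown Point of Convex Low-Rank Matrix Learning with Noisy Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of rank $r$ is to be recovered exactly from a sample of its entries, some of them altered by an adversary, with the help of noisy row and column features. We ask how many more errors a convex model with the $\ell_1$ loss can correct because it has the features. For the model of Chiang, Dhillon and Hsieh (2018), which splits the matrix into a feature part and a residual, the answer is none when the subspaces are random and the feature noise is generic. For the best convex model we determine the answer, including its constant. With Gaussian factors, the correctable fraction of each row and column is asymptotically $\sqrt{2/(\pi\rho)}$. Here $\rho=\sum_{l\le r}2\eta_l/(1+\eta_l)$, and $\eta_l$ is the product of the sines of the angles between the $l$-th pair of latent factors and their features. A weighted nuclear norm attains this fraction, and no convex regularizer exceeds it.

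**Keywords:** side information, robust PCA, matrix completion, breakdown point, convex regularization

## 1. Introduction

Many learning problems call for a low-rank matrix $L_0$ when only some of its entries are seen and some of those are wrong. The standard convex method, principal component pursuit (PCP), minimizes a nuclear norm plus an $\ell_1$ loss. It corrects a constant fraction of errors at random locations (Candès et al., 2011). When an adversary picks the locations, the known guarantees allow a fraction of order $1/r$ in each row and column, where $r$ is the rank (Hsu et al., 2011; Chen et al., 2013).

Row and column features $X$ and $Y$ are often available as well, although they rarely span the singular spaces of $L_0$ exactly. To use such noisy features, Chiang et al. (2018) write the estimate as $XMY^T+N$ and penalize the nuclear norms of both $M$ and $N$. We call this the *split model*. They prove that it can lower the sample complexity of approximate recovery, and they observe experimentally that it can recover $L_0$ exactly where PCP fails. They leave the theory of exact recovery open.

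This suggests a question that we have not seen asked: *how many more adversarial errors can a convex model correct because it has noisy features?*

**Organization of the paper.** Section 2 defines the setting and the models. Section 3 divides the question into three parts:

- What does the split model gain from noisy features?
- Can another convex model gain more?
- What is the most that any convex model can gain?

Section 4 discusses related work, and Appendix A contains the proofs. Our contributions are as follows.

- Suppose the singular spaces are random and no direction of $L_0$ lies exactly in the feature space. Then the split model is never more likely than PCP to recover $L_0$, for any fixed pattern of missing entries and any fixed corruption. Its adversarial breakdown point is $\sqrt{2/(\pi r)}$, however accurate the features are.
- A weighted nuclear norm replaces $r$ in this formula by an *effective rank* $\rho\le r$. The gain is unbounded as the features improve.
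- No convex regularizer does better, even by a constant factor. This includes regularizers that are not norms or cannot be computed efficiently.

## 2. Convex Models with Noisy Side Information

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is the Euclidean norm. $P_X$ is the orthogonal projector onto $\mathrm{col}(X)$, and $P_X^\perp=I-P_X$. The projectors onto the column and row spaces of $L_0$ are $P_U$ and $P_V$. The *polar factor* of a matrix is obtained by setting its nonzero singular values to one.

### 2.1. Missing and Adversarially Corrupted Observations

Let $L_0\in\mathbb R^{n\times n}$ have rank $r$, and let $X$ and $Y$ have $n$ rows and at most $d$ columns. Each entry belongs to the observed set $\Omega_{obs}$ independently with probability $p$. The operator $\mathcal P_\Omega$ keeps the entries in a set $\Omega$, and we abbreviate $\mathcal P_{\Omega_{obs}}$ to $\mathcal P_{obs}$. We observe $R=\mathcal P_{obs}(L_0+S_0)$. A *convex model* is a program

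$$\min_L\ f(L)+\lambda\|\mathcal P_{obs}(R-L)\|_1, \tag{1}$$

where $f:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ is convex and $\lambda>0$. Both may depend measurably on $X$, $Y$, $\Omega_{obs}$ and the law of $L_0$, but not on $R$. The model *recovers* $L_0$ if $L_0$ is its unique minimizer.

**Definition 1 (Correcting a fraction)** *An $\alpha$-corruption is a matrix $S_0$ supported on $\Omega_{obs}$ with at most $\alpha pn$ nonzero entries in each row and column. A model corrects the fraction $\alpha$ if it recovers $L_0$ under every $\alpha$-corruption.*

The adversary thus sees $L_0$, the features and the sample. We let $n\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. Except in Theorem 3, we assume

$$\log^4 n\le r\le d,\qquad pn^2\ge d\,(n+dr)\log^3 n. \tag{2}$$

For $d\le\sqrt n$, this asks for about $nd\log^3n$ observations. For $p=1$, it allows ranks up to about $n^{2/3}/\log n$.

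### 2.2. Noisy Features and the Effective Rank

An instance $(L_0,X,Y)$ is *rotation invariant* if it has the same law as $(O_1L_0O_2^T,O_1X,O_2Y)$ for all orthogonal $O_1,O_2$. This is the random orthogonal model with features attached. It places no restriction on the singular values or on the position of the features relative to $L_0$. The largest principal angles are given by $\sin\theta_X=\|P_X^\perp P_U\|$ and $\sin\theta_Y=\|P_Y^\perp P_V\|$.

Our main example is a regression-based latent factor model in the sense of Agarwal and Chen (2009).

**Definition 2 (Gaussian feature model)** *Fix $s_l,s_l'\in(0,1]$ for $l\le r$. Let $\mathbf x_l,\mathbf y_l,\mathbf z_l,\mathbf z'_l$ be independent standard Gaussian vectors in $\mathbb R^n$. The columns of $X$ and $Y$ are the $\mathbf x_l$ and $\mathbf y_l$, and*

$$L_0=\sum_{l=1}^r\mathbf u_l\mathbf v_l^T,\qquad \mathbf u_l=\sqrt{1-s_l^2}\,\mathbf x_l+s_l\mathbf z_l,\qquad \mathbf v_l=\sqrt{1-s_l'^2}\,\mathbf y_l+s'_l\mathbf z'_l.$$

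*With $\eta_l=s_ls_l'$, the effective rank is $\rho=\sum_l 2\eta_l/(1+\eta_l)$.*

Useless features give $\rho=r$, and $\rho\to0$ as the features become perfect. For any $\rho>0$ we put

$$\alpha_\rho=\sqrt{2/(\pi\rho)}.$$

### 2.3. The Split Model and the Weighted Model

PCP is (1) with $f=\|\cdot\|_*$. The split model, which is problem (5) of Chiang et al. (2018), is (1) with

$$f(L)=\min_M\ \gamma\|M\|_*+\|L-XMY^T\|_*,\qquad \gamma\in(0,\infty]. \tag{3}$$

It includes their model PCPNF, and $\gamma=\infty$ gives PCP.

The *weighted model* is (1) with

$$f(L)=\|ALB\|_*, \tag{4}$$

where $A$ and $B$ are positive definite and equal the identity on $\mathrm{col}(X)^\perp$ and $\mathrm{col}(Y)^\perp$, respectively. Like PCP, it is a semidefinite program. Norms of this form are due to Aravkin et al. (2014) and Eftekhari et al. (2018).

## 3. Theoretical Analysis of the Breakdown Point

### 3.1. The Split Model Gains Nothing

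Our first result needs no assumption on the sampling or the corruption. In particular, it covers matrix completion and random errors.

**Theorem 3** *Suppose $\mathrm{col}(X)\cap\mathrm{col}(L_0)=\{0\}$, and fix $\gamma$. There is a matrix $L'$ with the same singular values as $L_0$ such that the following holds for all $\lambda$, $\Omega_{obs}$ and $S_0$. If the split model recovers $L_0$ from $\mathcal P_{obs}(L_0+S_0)$, then PCP with the same $\lambda$ recovers $L'$ from $\mathcal P_{obs}(L'+S_0)$.*

*Consequently, if the instance is also rotation invariant and independent of $(\Omega_{obs},S_0)$, the split model is at most as likely as PCP to recover $L_0$.*

The reason is that exact recovery depends on the rank of the residual and not on its size. Subtracting a good approximation from $L_0$ makes the residual small but raises its rank. The next theorem gives the cost of this increase.

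**Theorem 4** *Consider a rotation-invariant instance with $\mathrm{col}(X)\cap\mathrm{col}(L_0)=\{0\}$ and $\mathrm{col}(Y)\cap\mathrm{col}(L_0^T)=\{0\}$. Let $S_0$ equal one on the observed entries of a fixed $b\times b$ block and zero elsewhere. W.h.p. the following holds for all $\gamma$ and $\lambda$ at once. If the split model recovers $L_0$, and $M$ attains the minimum in (3) at $L_0$, then*

$$\frac bn\le(1+o(1))\sqrt{\frac{2}{\pi\,\big(r+\mathrm{rank}(XMY^T)\big)}}.$$

Each direction that the model takes from the features therefore counts as one more unit of rank.

These theorems are consistent with the findings of Chiang et al. (2018). Their bounds concern approximate recovery. Their synthetic experiments create noise by replacing some basis vectors of the features and leaving the others exact, a case that our hypothesis excludes. An arbitrarily small Gaussian perturbation of those features restores the hypothesis.

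### 3.2. Exact Recovery by the Weighted Model

**Theorem 5** *For each $\epsilon\in(0,1/4)$ there is a constant $\rho_0$ such that, in each case below, if $\rho\ge\rho_0$ and $1/\lambda=(1-\epsilon)\alpha_\rho\,pn$, the weighted model w.h.p. corrects the fraction $(1-2\epsilon)\alpha_\rho$.*

*(a) The instance is rotation invariant, and $\sin\theta_X\sin\theta_Y\le\eta\le1$ w.h.p. We take*

$$A^2=I-\frac{P_X}{1+\eta},\qquad B^2=I-\frac{P_Y}{1+\eta},\qquad \rho=\frac{2\eta r}{1+\eta}.$$

*(b) The instance follows Definition 2, with all $s_l,s'_l$ bounded below by a positive constant, and $\rho$ is its effective rank. We take $A^2=I-\sum_l\hat{\mathbf x}_l\hat{\mathbf x}_l^T/(1+\eta_l)$, where the $\hat{\mathbf x}_l$ are the columns of the polar factor of $X$. The matrix $B$ is defined likewise from $Y$.*

*(c) The instance is rotation invariant, $A=B=I$, and $\rho=r$.*

Part (a) does not depend on the condition number of $L_0$. It involves the two angles only through the product of their sines, so features on one side already help. Part (c) concerns PCP itself, and raises the known order $1/r$ to $1/\sqrt r$ for random subspaces.

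The proof has three main steps. First, the weighted norm has a subgradient at $L_0$ with squared Frobenius norm at most about $\rho$. Second, the entrywise sign of this subgradient can stand in for it, which is the source of the factor $\sqrt{2/\pi}$. Third, we must allow for an adversary who corrupts exactly the entries where those signs are unfavorable. A triangle inequality loses a factor of two here. We avoid the loss by splitting the corrupted set into dense rectangles, on which the sign matrix can be erased at negligible cost, and a remainder that is too diffuse to matter.

### 3.3. A Matching Bound for Every Convex Regularizer

**Theorem 6** *In the Gaussian feature model with $\rho\to\infty$, every convex model and every $\alpha\in[\alpha_\rho,1]$ satisfy*

$$\Pr[\text{the model corrects the fraction }\alpha]\le\alpha_\rho/\alpha+o(1).$$

To correct errors, a convex function must have a kink at $L_0$. The features do not locate $L_0$, so the function needs such kinks at most of the matrices that are plausible given the features. Its average Laplacian in the latent factors must then be large. The heat equation bounds that average by a first derivative, which the $\ell_1$ loss controls.

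We say that a class of models has *breakdown point* $\alpha$ if, for each fixed $\epsilon>0$, some member corrects $(1-\epsilon)\alpha$ w.h.p. and no member corrects $(1+\epsilon)\alpha$ w.h.p.

**Corollary 7** *Consider the Gaussian feature model. Suppose that the $s_l,s_l'$ are bounded below by a positive constant, or that $s_l\equiv s$ and $s'_l\equiv s'$ with $rss'\to\infty$. Then the breakdown points are as follows.*

| Class of models | Breakdown point |
|---|---|
| PCP | $\sqrt{2/(\pi r)}$ |
| Split models (3) | $\sqrt{2/(\pi r)}$ |
| Weighted models (4) | $\sqrt{2/(\pi\rho)}$ |
| All convex models (1) | $\sqrt{2/(\pi\rho)}$ |

*If instead $s_l\equiv s$, $s'_l\equiv s'$ and $rss'=O(1)$, a weighted model w.h.p. corrects a constant fraction.*

For example, features with correlation $0.99$ on both sides multiply the best convex breakdown point by about five. They leave that of the split model unchanged.

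**Remark.** Theorem 6 concerns one convex program with the $\ell_1$ loss. It does not cover other losses, nonconvex methods or procedures that choose $f$ after reading $R$. It rules out success with high probability above $\alpha_\rho$, but does not show that the probability of success tends to zero there.

## 4. Related Work

Deterministic guarantees for PCP begin with Chandrasekaran et al. (2011). For incoherent matrices, Hsu et al. (2011) and Chen et al. (2013) obtain a corruption fraction of order $1/r$, and Netrapalli et al. (2014) match it with a nonconvex method. The scale $1/\sqrt r$ is known in the related problem of finding a sparse vector in a random subspace by linear programming (Demanet and Hand, 2014).

For robust PCA with perfect features, Chiang et al. (2016) treat random supports. Niranjan et al. (2017) correct an adversarial fraction of order $1/d$, and Xue et al. (2017) analyze a factorized method. For inexact features, Yang and Ma (2026) and Agarwal et al. (2026) bound the estimation error under dense noise. Theorem 5 gives exact recovery with inexact features, missing entries and adversarial errors together.

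The closest work on (4) is that of Eftekhari et al. (2018), who study completion and sensing in terms of principal angles, and Daei et al. (2018), who optimize the weights for Gaussian measurements. Neither treats sparse adversarial errors. Limits of convex methods have been proved for combinations of norms (Oymak et al., 2015), for uniform recovery criteria (Traonmilin et al., 2021) and for convex losses in regression (Compton and Schramm, 2026).

Our proofs borrow several ideas. The removal of heavy rows and columns in Lemma 9 resembles arguments for testing tensor codes (Dinur et al., 2006), and its sorting step is from Candès et al. (2006). The linearization of signs in Lemma 10 is standard in one-bit sensing (Plan and Vershynin, 2013). The greedy removal of dense spots in Lemma 11 follows Hladký et al. (2017). Lemma 12 uses Rademacher contraction, as do Chiang et al. (2018).

## 5. Conclusions

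For convex recovery under adversarial corruption, noisy features reduce the rank $r$ to the effective rank $\rho$, and no further. A weighted nuclear norm obtains this whole reduction. The split model obtains none of it, because its residual has at least the rank of the target. We have not determined the exact breakdown point when $\rho$ stays bounded, or whether the formula persists outside the range (2).

## Appendix A. Proofs

### Preliminary Lemmas

We use Gaussian concentration, Chernoff bounds and the following standard facts.

**(F1)** An $m\times D$ standard Gaussian matrix has all its singular values within $\sqrt D+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**(F2)** If an $n\times n$ matrix $E$ has independent columns $E^j$ with a common second moment matrix $Q$, then $\mathbb E\|E\|\le\sqrt{n\|Q\|}+C(\log n\cdot\mathbb E\max_j|E^j|^2)^{1/2}$ (Vershynin, 2012, Theorem 5.48).

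**(F3)** Consider a sum of independent centered matrices with dimensions at most $n$, norms at most $b$ and matrix variance at most $v$. Its norm exceeds $t$ with probability at most $2n\exp(-t^2/(2v+2bt/3))$ (Tropp, 2012).

**(F4)** For independent random vectors $a_j$, independent random signs $\varepsilon_j$ and a 1-Lipschitz function $\psi$ with $\psi(0)=0$,

$$\mathbb E\sup_{t\in T}\Big|\sum_j\big(\psi(\langle a_j,t\rangle)-\mathbb E\psi(\langle a_j,t\rangle)\big)\Big|\le4\,\mathbb E\sup_{t\in T}\Big|\sum_j\varepsilon_j\langle a_j,t\rangle\Big|.$$

This is symmetrization followed by Theorem 4.12 of Ledoux and Talagrand (1991).

**Random frames.** A rotation-invariant instance has the same law as its image under independent uniformly random $O_1,O_2$. We condition on the instance before this rotation. The regularizers in Theorems 3–5 rotate with the instance.

Put $D=3d$. Choose two orthonormal $n\times D$ frames whose first $2d$ columns span spaces containing $\mathrm{col}(X)+\mathrm{col}(L_0)$ and $\mathrm{col}(Y)+\mathrm{col}(L_0^T)$, respectively. After rotation they become independent uniform frames $\hat G,\hat H$, whose spans we call $\mathcal U,\mathcal V$. By the polar decomposition, there are standard Gaussian matrices $G=\sqrt n\,\hat GT_1$ and $H=\sqrt n\,\hat HT_2$ with $T_1,T_2$ symmetric and independent of the frames. By (F1), $\|T_i-I\|=O(\sqrt{D/n})$ w.h.p.

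**Notation.** Fix $\epsilon$ and put $k=\lceil(1-2\epsilon)\alpha_\rho n\rceil$. The symbol $\lesssim$ hides constants that depend only on $\epsilon$ and on the lower bound in Theorem 5(b). A term is $o(1)$ if it is arbitrarily small once $n$ and $\rho$ are both large, uniformly over the matrices $\Delta$ below. Since $\rho\le r$, condition (2) gives $k\gtrsim n/\sqrt r$ and $D\le k$. Also $k/n=o(1)$. Define

$$\Delta^\perp=P_{\mathcal U}^\perp\Delta P_{\mathcal V}^\perp,\qquad \Phi=\Phi(\Delta)=\|\Delta\|_1+k\|\Delta^\perp\|_*.$$

Let $\omega(E)$ be the largest Euclidean norm of a row of $EP_{\mathcal V}$ or a column of $P_{\mathcal U}E$. Let $\mathcal K$ be the set of matrices with entries in $[-1,1]$ whose rows and columns have $\ell_1$ norm at most $k$. Each $E\in\mathcal K$ has $\|E\|\le k$. A set of entries has *degree* at most $k$ if its indicator lies in $\mathcal K$. Finally, let $\kappa_j$ be the largest spectral norm of a submatrix formed by $j$ rows of $\hat G$ or of $\hat H$.

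**Lemma 8** *W.h.p., $\kappa_j\lesssim\sqrt{(D+j\log(en/j))/n}$ for all $1\le j\le n$.*

**Proof** Apply (F1) with $t^2=4j\log(en/j)+2D$ to each set of $j$ rows of $G$ and of $H$. There are at most $(en/j)^j$ such sets in each matrix, so a union bound over the sets and over $j$ applies. Then use $\|T_i^{-1}\|\le2$. ∎

From now on we work on this event.

**Lemma 9** *Fix $\delta\in(0,1)$. For $n$ and $\rho$ large, $j\in\{D,k\}$, and all $E$ and $\Delta$,*

$$|\langle E,\Delta\rangle|\le(1+\delta)\|E\|\,\|\Delta^\perp\|_*+C_\delta\,\omega(E)\sqrt{\log\frac{en}j}\left(\frac{\|\Delta\|_1}{\sqrt n}+\sqrt j\,\|\Delta^\perp\|_*\right).$$

**Proof** Choose a constant $\beta>0$ with $\kappa_{\lfloor\beta n\rfloor}^2\le\delta/2$. Call a row or column of $\Delta$ heavy if its $\ell_1$ norm exceeds $\|\Delta\|_1/(\beta n)$. There are at most $\beta n$ of each kind. Let $J_1$ and $J_2$ be the coordinate projectors that delete the heavy rows and the heavy columns, respectively. Put

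$$\Pi_1=\hat G(\hat G^TJ_1\hat G)^{-1}\hat G^TJ_1,\qquad \Pi_2=\hat H(\hat H^TJ_2\hat H)^{-1}\hat H^TJ_2.$$

These are oblique projections onto $\mathcal U$ and $\mathcal V$. The two inverses have norm at most $1+\delta$, so $\|I-\Pi_i\|=\|\Pi_i\|\le\sqrt{1+\delta}$. Write $\Delta=\Delta_1+\Delta_2-\Delta_3+W$, where

$$\Delta_1=\Delta\Pi_2^T,\quad\Delta_2=\Pi_1\Delta,\quad\Delta_3=\Pi_1\Delta\Pi_2^T,\quad W=(I-\Pi_1)\Delta^\perp(I-\Pi_2)^T.$$

Then $\|W\|_*\le(1+\delta)\|\Delta^\perp\|_*$, which accounts for the first term of the bound.

Sort the coordinates of a vector $x$ by magnitude and cut them into blocks of size $j$. This gives $|P_{\mathcal V}x|\le\kappa_j(|x|+\|x\|_1/\sqrt j)$, and hence

$$|\Pi_2x|\le2\kappa_j\big(|J_2x|+\|x\|_1/\sqrt j\big). \tag{5}$$

The same holds for $\Pi_1$ and $J_1$. The squared $\ell_1$ norms of the rows that are not heavy sum to at most $\|\Delta\|_1^2/(\beta n)$, and likewise for columns. So (5) bounds both $\|J_1\Delta_1\|_F$ and $\|\Delta_2J_2\|_F$ by

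$$t:=2\kappa_j\big(\|J_1\Delta J_2\|_F+\|\Delta\|_1/\sqrt{\beta nj}\big).$$

Since $\Delta_3=\Pi_1J_1\Delta_1$, we have $\|\Delta_3\|_F\le2t$. Therefore $\|J_1\Delta J_2\|_F\le4t+\|W\|_F$. As $\kappa_j\le1/16$, it follows that

$$t\le4\kappa_j\big(\|W\|_F+\|\Delta\|_1/\sqrt{\beta nj}\big).$$

Let $\sigma$ be the sum of the Euclidean norms of all the rows of $\Delta_1$. Summing (5) over the rows of $\Delta$ gives

$$\sigma\le2\kappa_j\Big(\sigma+\sqrt n\,(3t+\|W\|_F)+\|\Delta\|_1/\sqrt j\Big).$$

Hence $\sigma\le C_\delta\kappa_j(\sqrt n\|\Delta^\perp\|_*+\|\Delta\|_1/\sqrt j)$. By symmetry, this bound holds for the sum of the column norms of $\Delta_2$. It also holds for the sum of the row norms of $\Delta_3$, which is at most $2t\sqrt n$.

The rows of $\Delta_1$ and $\Delta_3$ lie in $\mathcal V$, and the columns of $\Delta_2$ lie in $\mathcal U$. So the inner product of $E$ with each of these matrices is at most $\omega(E)$ times the corresponding sum. Lemma 8 completes the proof. ∎

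We record two consequences. Each row and column of $E\in\mathcal K$ is a convex combination of sign vectors with at most $k$ nonzero entries, so $\omega(E)\le\kappa_k\sqrt k$. With $j=k$, the last term in Lemma 9 is then $O(\sqrt{k/n}\,\log(en/k))\,\Phi$. Thus, for each fixed $q$,

$$|\langle E,\Delta\rangle|\le(1+\delta)\|E\|\,\|\Delta^\perp\|_*+o(\Phi)\qquad\text{for all }E\in q\mathcal K. \tag{6}$$

With $j=D$ we obtain, for every $E$,

$$|\langle E,\Delta\rangle|\lesssim\Big(\frac{\|E\|}k+\nu\,\omega(E)\Big)\Phi,\qquad \nu:=\sqrt{\log n}\,\Big(\frac1{\sqrt n}+\frac{\sqrt{Dr}}n\Big)\lesssim\frac{\sqrt{p/D}}{\log n}. \tag{7}$$

The last inequality follows from (2).

**Lemma 10** *Let $Z_0=\hat G\Lambda\hat H^T$, where $\Lambda$ is fixed and supported on its first $2d$ rows and columns, $\|\Lambda\|_F^2\le\rho$, and $\|\Lambda\|^2\lesssim\rho/r$. W.h.p. there is a matrix $\Sigma$ with $\|\Sigma\|_\infty\le1$ such that*

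*(i) $|\langle\Sigma-\alpha_\rho nZ_0,\Delta\rangle|=o(\Phi)$ for all $\Delta$, and*

*(ii) every $k\times k$ submatrix of $\Sigma$ has spectral norm $o(k)$.*

**Proof** Place $\pm tI_d$ in the last diagonal block of $\Lambda$, with $t$ chosen to make the squared Frobenius norm equal to $\rho$. Then $t^2\le\rho/r$, and $\Lambda$ is the average of the two resulting matrices. Both conclusions are preserved by averaging, so we may assume $\|\Lambda\|_F^2=\rho$.

Put $\Lambda_0=\Lambda/\sqrt\rho$, $c=\sqrt{2/\pi}$ and $\Sigma=\mathrm{sign}(G\Lambda_0H^T)$. Let $g_i,h_j$ be the rows of $G,H$, and put $a_i=\Lambda_0^Tg_i$ and $\hat a_i=a_i/|a_i|$. We have $\|\Lambda_0\|_F=1$ and $\|\Lambda_0\|\lesssim r^{-1/2}$. Gaussian concentration therefore gives, w.h.p. and for all $i\ne i'$,

$$\big||a_i|-1\big|+|\langle\hat a_i,\hat a_{i'}\rangle|\lesssim\sqrt{\log n/r}.$$

Write $E=\Sigma-\alpha_\rho nZ_0=E_1+E_2+E_3$, where

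$$(E_1)_{ij}=\mathrm{sign}\langle\hat a_i,h_j\rangle-c\langle\hat a_i,h_j\rangle,\qquad(E_2)_{ij}=c\langle\hat a_i-a_i,h_j\rangle,$$

$$E_3=cn\,\hat G(T_1\Lambda_0T_2-\Lambda_0)\hat H^T.$$

*The spectral norm.* Given $G$, the columns of $E_1$ are independent and centered. By the arcsine law, their covariance has entries $\frac2\pi(\arcsin\varrho-\varrho)$ with $\varrho=\langle\hat a_i,\hat a_{i'}\rangle$. These are at most $|\varrho|^3$ in magnitude, so the covariance has norm $\lesssim1+n(\log n/r)^{3/2}$. By (F2) and (2),

$$\mathbb E\big[\|E_1\|\mid G\big]\lesssim n(\log n/r)^{3/4}+\sqrt n\log n=o(n/\sqrt r).$$

By (F1), $\|E_2\|+\|E_3\|\lesssim(\sqrt{\log n/r}+\sqrt{D/n})\,n/\sqrt r$. Hence $\|E\|=o(k)$ w.h.p. A $k\times k$ submatrix of $Z_0$ has norm at most $\kappa_k^2\|\Lambda\|=o(1)$. This proves (ii).

*The rows and columns.* Row $i$ of $E_1+E_2$ is $x=\mathrm{sign}(H\hat a_i)-cHa_i$. The vector $H^T\mathrm{sign}(H\hat a_i)$ has component $\|H\hat a_i\|_1$ along $\hat a_i$. On the orthogonal complement of $\hat a_i$, it is Gaussian with covariance $nI$. So w.h.p. it is within $O(\sqrt{nD})$ of $cn\hat a_i$ for every $i$. Also, $H^THa_i$ is within $O(\sqrt{nD})$ of $na_i$. Therefore

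$$|P_{\mathcal V}x|\le2|H^Tx|/\sqrt n\lesssim\sqrt D+\sqrt{n\log n/r}.$$

The same argument applies to the columns of $E_1+E_2=\Sigma-cG\Lambda_0H^T$.

The middle factor of $E_3$ has Frobenius norm $\lesssim\sqrt{D/n}$ and is independent of the frames. Expressed in its singular bases, the frames w.h.p. have all entries $\lesssim\sqrt{\log n/n}$. So the rows and columns of $E_3$ have norm $\lesssim\sqrt{D\log n}$. Altogether,

$$\nu\,\omega(E)\lesssim\nu\sqrt{D\log n}+\nu\sqrt{n\log n/r}\lesssim\frac1{\sqrt{\log n}}+\frac{\log n}{\sqrt r}+\log n\sqrt{\frac Dn}=o(1).$$

Now (7) proves (i). ∎

**Lemma 11** *For each $\delta\in(0,1)$ there is an integer $q$ with the following property. For every set $\Omega$ of degree at most $k$, there is a union $\Gamma$ of combinatorial rectangles such that*

*(i) each rectangle has both sides at most $k$, and each row or column meets at most $q$ rectangles;*

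*(ii) each $E$ supported on $\Omega\setminus\Gamma$ with $\|E\|_\infty\le1$ can be written as $E'+E''$, with $\|E'\|_\infty\le\delta$, $\|E''\|\le\delta k$ and $E''\in q\mathcal K$.*

**Proof** Choose integers $m\ge\delta^{-2}$ and $q\ge2^{m+1}/\delta$, and view $\Omega$ as a bipartite graph. Suppose some nonempty rectangle with sides at most $k$ induces a subgraph of minimum degree at least $k/q$. Record the rectangle and delete its edges, and repeat for as long as possible. A vertex loses at least $k/q$ edges each time it is used, which proves (i).

Let $\mathcal A$ be the indicator of the remaining set $\Omega\setminus\Gamma$. Any $k\times k$ rectangle can be emptied by repeatedly removing a vertex of degree less than $k/q$. It therefore contains at most $2k^2/q$ remaining edges. The extreme points of $\mathcal X=\{x\in[0,1]^n:\|x\|_1\le k\}$ are indicator vectors. Hence $x^T\mathcal Ay\le2k^2/q$ for all $x,y\in\mathcal X$.

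The rows and columns of $\mathcal A$ lie in $\mathcal X$, and both $\mathcal A/k$ and $\mathcal A^T/k$ map $\mathcal X$ into itself. The matrix $E_l=E(E^TE/k^2)^l$ is bounded entrywise in magnitude by $\mathcal A(\mathcal A^T\mathcal A/k^2)^l$, so $E_l\in\mathcal K$. For $l\ge1$, each entry of the bounding matrix has the form $x^T\mathcal Ay/k^2$ with $x,y\in\mathcal X$. Thus $\|E_l\|_\infty\le2/q$ for $l\ge1$. Put

$$E''=E(I-E^TE/k^2)^m=\sum_{l=0}^m(-1)^l\binom ml E_l.$$

Then $E''\in2^m\mathcal K$ and $\|E-E''\|_\infty\le2^{m+1}/q\le\delta$. Since $\|E\|\le k$, we also have $\|E''\|\le k\max_{0\le t\le1}t(1-t^2)^m\le k/\sqrt m\le\delta k$. ∎

Let $N_k(\Delta)$ be the maximum of $\|\mathcal P_\Omega\Delta\|_1$ over all sets $\Omega$ of degree at most $k$.

**Lemma 12** *W.h.p., for all $\Delta$ and all $\Omega_0\subseteq\Omega_{obs}$ with at most $pk$ entries in each row and column,*

$$p^{-1}\big(\|\mathcal P_{obs}\Delta\|_1-2\|\mathcal P_{\Omega_0}\Delta\|_1\big)\ge\|\Delta\|_1-2N_k(\Delta)-o(\Phi).$$

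**Proof** Scale so that $\Phi=1$, and let $\delta_{ij}$ be the indicator of $\Omega_{obs}$. By the integrality of the bipartite $b$-matching polytope and linear programming duality, there are $x,y\ge0$ with

$$N_k(\Delta)=k\|x\|_1+k\|y\|_1+\sum_{i,j}(|\Delta_{ij}|-x_i-y_j)_+.$$

In particular, $\|x\|_1+\|y\|_1\le1/k$. Moreover,

$$\|\mathcal P_{\Omega_0}\Delta\|_1\le pk\|x\|_1+pk\|y\|_1+\sum_{i,j}\delta_{ij}(|\Delta_{ij}|-x_i-y_j)_+.$$

For $z\ge0$ we have $(|t|-z)_+=(t-z)_++(-t-z)_+$, and the choice $x=y=0$ covers $\|\mathcal P_{obs}\Delta\|_1$. So it suffices to show that w.h.p.

$$\sup\Big|\sum_{i,j}(\delta_{ij}-p)(\Delta_{ij}-x_i-y_j)_+\Big|=o(p),$$

where the supremum is over $\Phi(\Delta)\le1$ and $\|x\|_1+\|y\|_1\le1/k$.

Put $\Xi_{ij}=\varepsilon_{ij}\delta_{ij}$. By (F4), the expected supremum is at most $4\,\mathbb E\sup|\langle\Xi,\Delta-x\mathbf 1^T-\mathbf 1y^T\rangle|$. By (F3), both $\|\Xi\|$ and the largest absolute row or column sum of $\Xi$ have expectation $\lesssim\sqrt{pn\log n}$. Applying (F3) with $v=pD$ and $b=\kappa_1$ gives $\mathbb E\,\omega(\Xi)\lesssim\sqrt{pD\log n}$. By (7) and (2), the expected supremum is therefore

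$$\lesssim\frac{\sqrt{pn\log n}}k+\nu\sqrt{pD\log n}\lesssim\frac p{\sqrt{\log n}}.$$

Markov's inequality completes the proof. ∎

**Lemma 13** *In each case of Theorem 5, w.h.p. there is a matrix $Z_0$ with $\|Z_0\|_F^2\le(1+o(1))\rho$ and $\|Z_0\|^2\lesssim\rho/r$ such that*

$$f(L_0+\Delta)\ge f(L_0)+\langle Z_0,\Delta\rangle+\|\Delta^\perp\|_*\qquad\text{for all }\Delta. \tag{8}$$

*It rotates with the instance. Its columns lie in $\mathrm{col}(X)+\mathrm{col}(L_0)$ and its rows lie in $\mathrm{col}(Y)+\mathrm{col}(L_0^T)$.*

**Proof** Let $Q$ be the polar factor of $AL_0B$, and put

$$K=A^{-1}P_U^\perp AQBP_V^\perp B^{-1},\qquad Z_0=A(Q-K)B.$$

The last two assertions follow from this formula, since $A$ preserves every space containing $\mathrm{col}(X)$, and likewise for $B$.

Let $Q'$ be the polar factor of $\Delta^\perp$, so that $AQ'B=Q'$. The matrices $Q$, $K$ and $Q'$ have mutually orthogonal column spaces and mutually orthogonal row spaces. If $\|K\|\le1$, then $\|Q-K+Q'\|\le1$. Pairing this matrix with $A(L_0+\Delta)B$ gives (8). It remains to bound $K$ and $Z_0$. In case (c), $K=0$ and $Z_0=Q$, so the bounds are immediate.

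*Case (a).* Put $w=\eta/(1+\eta)$, so that $A^2=wP_X+P_X^\perp$ and $\rho=2wr$. Let the $u_i$ be an orthonormal basis of $\mathrm{col}(L_0)$ consisting of eigenvectors of $P_UP_XP_U$. The spaces $\mathrm{span}(u_i,P_Xu_i)$ are mutually orthogonal and invariant under $A$. Put

$$x_i=|P_X^\perp u_i|,\qquad a_i=|Au_i|^2=w+(1-w)x_i^2,\qquad u_i'=A^2u_i-a_iu_i.$$

Then $u_i'\perp\mathrm{col}(L_0)$. The identity $A^4=(1+w)A^2-wI$ gives

$$|u_i'|^2=(1-a_i)(a_i-w),\qquad\frac{|A^{-1}u_i'|^2}{a_i}=\frac{(1-a_i)(a_i-w)}w\le\frac{(1-w)^2x_i^2}w.$$

Define $v_j,y_j,b_j,v_j'$ in the same way on the other side. By hypothesis, $x_iy_j\le\eta=w/(1-w)$.

For some orthogonal $r\times r$ matrix $O$, we have $Q=\sum_{i,j}O_{ij}(a_ib_j)^{-1/2}Au_iv_j^TB$. Consequently,

$$K=\sum_{i,j}\frac{O_{ij}}{\sqrt{a_ib_j}}A^{-1}u_i'v_j'^TB^{-1},\qquad Z_0=\sum_{i,j}\frac{O_{ij}}{\sqrt{a_ib_j}}\big(a_ib_j\,u_iv_j^T+b_j\,u_i'v_j^T+a_i\,u_iv_j'^T\big).$$

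The first formula gives $\|K\|\le(1-w)^2\eta/w=1-w$. The second gives $\|Z_0\|_F^2=\sum_{i,j}O_{ij}^2F(a_i,b_j)$, where

$$F(a,b)=ab+\frac ba(1-a)(a-w)+\frac ab(1-b)(b-w)=2w+\frac{a+b-ab}{ab}\big((a-w)(b-w)-w^2\big).$$

Since $(a_i-w)(b_j-w)=(1-w)^2x_i^2y_j^2\le w^2$, we have $F(a_i,b_j)\le2w$. Hence $\|Z_0\|_F^2\le\rho$.

Each of the three sums in $Z_0$ has squared spectral norm at most the largest value, over $i$ and $j$, of the corresponding term of $F(a_i,b_j)$. So $\|Z_0\|\le3\sqrt{2w}$.

*Case (b).* In Definition 2, replace $X$ by its polar factor and $[\mathbf z_1\cdots\mathbf z_r]$ by the polar factor of $P_X^\perp[\mathbf z_1\cdots\mathbf z_r]$. Do the same on the other side, and call the resulting matrix $\bar L$. For $\bar L$, the computation of case (a) applies plane by plane, with $O=I$ and $w_l=\eta_l/(1+\eta_l)$. It gives

$$\|Z_0\|_F^2=\sum_l2w_l=\rho,\qquad\|Z_0\|\le1,\qquad\|K\|\le1-\min_lw_l.$$

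By (F1), $\|L_0/n-\bar L\|=o(1)$ w.h.p. Both matrices have rank $r$, and the nonzero singular values of $\bar L$, $A$ and $B$ are bounded below. So passing from $\bar L$ to $L_0/n$ changes $P_U$, $P_V$ and $Q$ by $o(1)$ in spectral norm. The same is then true of $K$ and $Z_0$. The required bounds follow, because $\min_lw_l\gtrsim1$, $\rho\gtrsim r$ and $\mathrm{rank}(Z_0)\le2r$. ∎

### Proof of Theorem 3

**Proof** Let $M$ attain the minimum in (3) at $L_0$, and put $N=L_0-XMY^T$. Keeping $M$ fixed shows that

$$f(L_0+\Delta)-f(L_0)\le\|N+\Delta\|_*-\|N\|_*. \tag{9}$$

The matrix $P_X^\perp N=P_X^\perp L_0$ has rank $r$, so $\mathrm{rank}(N)\ge r$. Form $L'$ from the first $r$ pairs of singular vectors of $N$ and the singular values of $L_0$. For small $\tau\in(0,1)$ we have $\|N\|_*=\|N-\tau L'\|_*+\tau\|L'\|_*$. By (9) and the triangle inequality,

$$f(L_0+\tau\Delta)-f(L_0)\le\tau\big(\|L'+\Delta\|_*-\|L'\|_*\big).$$

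By convexity, the change in the loss along $\tau\Delta$ is at most $\tau$ times its change along $\Delta$. So if the split objective strictly increases from $L_0$ to $L_0+\tau\Delta$, the PCP objective strictly increases from $L'$ to $L'+\Delta$. This proves the first claim.

For the second claim, construct $L'$ before the random rotation and rotate it with the instance. The matrices $O_1L'O_2^T$ and $O_1L_0O_2^T$ have the same law. ∎

### Proof of Theorem 4

**Proof** The two intersection hypotheses imply that $N=L_0-XMY^T$ has rank $m=r+\mathrm{rank}(XMY^T)\le2d$. We may assume $b\ge n/(10\sqrt d)$, since otherwise there is nothing to prove. The block then contains $(1+o(1))pb^2$ observed entries w.h.p.

Let $Q$ be the polar factor of $N$. Apply (9) and the optimality of $L_0$ twice, first with $\Delta$ the indicator of the block, and then with $\Delta=-\tau Q$ for small $\tau$. This gives

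$$\lambda(1-o(1))pb^2\le b,\qquad m\le\lambda\|\mathcal P_{obs}Q\|_1. \tag{10}$$

Let $I_i$ be the set of observed positions in row $i$. W.h.p., $|I_i|=(1+o(1))pn$ for all $i$. By (F4), $\sup_{|a|=1}\sum_{j\in I_i}|\langle h_j,a\rangle|$ has mean at most $\sqrt{2/\pi}\,|I_i|+4\sqrt{D|I_i|}$. It is also $\sqrt{|I_i|}$-Lipschitz in $H$. So w.h.p., for all $i$ and all $v\in\mathcal V$,

$$\sum_{j\in I_i}|v_j|\le(1+o(1))\sqrt{2/\pi}\;p\sqrt n\,|v|.$$

The rows of $Q$ lie in $\mathcal V$, and their norms sum to at most $\sqrt{nm}$. Hence $\|\mathcal P_{obs}Q\|_1\le(1+o(1))\,pn\sqrt{2m/\pi}$. Eliminating $\lambda$ from (10) proves the bound. None of the events used depends on $\gamma$ or $\lambda$. ∎

### Proof of Theorem 5

**Proof** Put $\delta=\epsilon/40$. Take $q$ from Lemma 11 and $Z_0$ from Lemma 13. Apply Lemma 10 to $Z_0$, rescaled by a factor $1-o(1)$ if necessary, to obtain $\Sigma$.

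Fix $\Delta\ne0$ and a $(1-2\epsilon)\alpha_\rho$-corruption. Let $\Omega$ attain $N_k(\Delta)$, and let $\Gamma$ be the set that Lemma 11 assigns to $\Omega$. For large $n$, we have $1/(\lambda p)=(1-\epsilon)\alpha_\rho n\ge(1+\epsilon)k$. By (8) and Lemma 12, the increase of the objective from $L_0$ to $L_0+\Delta$, divided by $\lambda p$, is at least

$$(1+\epsilon)k\|\Delta^\perp\|_*-(1-\epsilon)\alpha_\rho n|\langle Z_0,\Delta\rangle|+\|\Delta\|_1-2\|\mathcal P_\Omega\Delta\|_1-o(\Phi). \tag{11}$$

We bound the negative terms in three steps.

*The subgradient.* By inclusion and exclusion, the indicator of $\Gamma$ is a signed sum of indicators of rectangles $I_T\times J_T$ with sides at most $k$. Each row or column meets at most $2^q$ of them. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives $\sum_T|x_{I_T}||y_{J_T}|\le2^q$. So Lemma 10(ii) implies $\|\mathcal P_\Gamma\Sigma\|=o(k)$. Since $\mathcal P_\Gamma\Sigma\in q\mathcal K$, (6) gives $\langle\mathcal P_\Gamma\Sigma,\Delta\rangle=o(\Phi)$. By Lemma 10(i),

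$$\alpha_\rho n|\langle Z_0,\Delta\rangle|\le\|\mathcal P_{\Gamma^c}\Delta\|_1+o(\Phi).$$

*Errors outside $\Gamma$.* Apply Lemma 11(ii) to $E=\mathcal P_{\Omega\setminus\Gamma}\,\mathrm{sign}(\Delta)$, and apply (6) to $E''$. This gives

$$\|\mathcal P_{\Omega\setminus\Gamma}\Delta\|_1\le\delta\|\Delta\|_1+(1+\delta)\delta k\|\Delta^\perp\|_*+o(\Phi)\le3\delta\Phi.$$

*Errors inside $\Gamma$.* The quantity $\|\mathcal P_{\Omega\cap\Gamma}\Delta\|_1$ is at most $\|\mathcal P_\Gamma\Delta\|_1$. By (6), it is also at most $k\|\Delta^\perp\|_*+2\delta\Phi$. A weighted sum of the two bounds gives

$$2\|\mathcal P_{\Omega\cap\Gamma}\Delta\|_1\le(1-\epsilon/2)\|\mathcal P_\Gamma\Delta\|_1+(1+\epsilon/2)k\|\Delta^\perp\|_*+3\delta\Phi.$$

Substituting these three bounds shows that (11) is at least $(\epsilon/2-9\delta-o(1))\Phi$. This is positive once $n$ and $\rho$ are large enough. Hence $L_0$ is the unique minimizer. ∎

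### Proof of Theorem 6

**Proof** Write $\|\cdot\|_o$ for $\|\mathcal P_{obs}(\cdot)\|_1$, and put $b=\lfloor(1-1/\log n)\alpha n\rfloor$. Independently of everything else, draw $\xi,\zeta\in\{0,\pm1\}^n$ independently and uniformly among vectors with exactly $b$ nonzero entries. Put $S=\xi\zeta^T$. Let $\mathcal E$ be the event that the model recovers $L_0$ under both corruptions $\pm\mathcal P_{obs}S$.

By (2) and the Chernoff bound, w.h.p. these are $\alpha$-corruptions and $\|S\|_o=(1+o(1))pb^2$. It therefore suffices to prove

$$\mathbb E\big[\|S\|_o\mathbf 1_{\mathcal E}\big]\le(1+o(1))\,b\,pn\,\alpha_\rho. \tag{12}$$

*Recovery forces a kink.* Condition on $X$, $Y$ and $\Omega_{obs}$, which fixes $f$ and $\lambda$. Put

$$\varphi(R)=\inf_L\ f(L)/\lambda+\|R-L\|_o.$$

If $\varphi$ is not finite, then $\mathcal E$ never occurs and (14) below is trivial. Otherwise $\varphi$ is convex and 1-Lipschitz for $\|\cdot\|_o$. On $\mathcal E$ we have

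$$\varphi(L_0\pm S)=f(L_0)/\lambda+\|S\|_o\ge\varphi(L_0)+\|S\|_o.$$

Using the Lipschitz property on $\mathcal E$ and convexity off $\mathcal E$, we obtain

$$\tfrac12\varphi(L_0+tS)+\tfrac12\varphi(L_0-tS)\ge\varphi(L_0)+t\|S\|_o\mathbf 1_{\mathcal E}\qquad(0\le t\le1). \tag{13}$$

*The heat equation.* Keep $\varphi$ fixed. Regard $\Psi=\mathbb E\,\varphi(\sum_l\mathbf u_l\mathbf v_l^T)$ as a function of the conditional means $\mathbf m_l,\mathbf m_l'$ of $\mathbf u_l,\mathbf v_l$ and of their standard deviations $s_l,s_l'$, all treated as independent variables. It is a Gaussian convolution of a function of quadratic growth, so it is smooth. It satisfies

$$\partial_{s_l}\Psi=s_l\nabla^2_{\mathbf m_l}\Psi,\qquad\partial_{s'_l}\Psi=s'_l\nabla^2_{\mathbf m'_l}\Psi,$$

where $\nabla^2$ denotes the Laplacian.

Fix $l$. Replace $\mathbf u_l$ by $\mathbf u_l\pm\sqrt{\tau s_l}\,\xi$ and $\mathbf v_l$ by $\mathbf v_l\pm\sqrt{\tau s_l'}\,\zeta$, with all four choices of signs. The four resulting matrices form two pairs, with midpoints $L_0\pm\tau\sqrt{\eta_l}\,S$. By convexity and (13), the average of $\varphi$ over the four matrices is at least $\varphi(L_0)+\tau\sqrt{\eta_l}\,\|S\|_o\mathbf 1_{\mathcal E}$.

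Take expectations, expand $\Psi$ to second order, and let $\tau\to0$. The linear and mixed terms cancel over the four signs, and $\mathbb E\,\xi\xi^T=\mathbb E\,\zeta\zeta^T=(b/n)I$. Therefore

$$\sqrt{\eta_l}\;\mathbb E\big[\|S\|_o\mathbf 1_{\mathcal E}\big]\le\frac b{2n}\big(s_l\nabla^2_{\mathbf m_l}+s_l'\nabla^2_{\mathbf m'_l}\big)\Psi=\frac b{2n}\big(\partial_{s_l}+\partial_{s_l'}\big)\Psi.$$

Multiply by $c_l=\sqrt{\eta_l}/(1+\eta_l)$ and sum over $l$, noting that $\sum_lc_l\sqrt{\eta_l}=\rho/2$. The right side becomes $b/(2n)$ times a directional derivative of $\Psi$. In that direction, $L_0$ moves with velocity

$$\dot L=\sum_lc_l\big(\mathbf z_l\mathbf v_l^T+\mathbf u_l\mathbf z_l'^T\big).$$

Since $\varphi$ is 1-Lipschitz, we conclude that

$$\rho\;\mathbb E\big[\|S\|_o\mathbf 1_{\mathcal E}\big]\le\frac bn\,\mathbb E\|\dot L\|_o. \tag{14}$$

*The size of the velocity.* Now remove the conditioning. Each entry of $\dot L$ is a sum of independent centered terms. Their variances $2c_l^2(1+\eta_l)$ sum to $\rho$, and their third absolute moments sum to $O(\sum_lc_l^3)=O(\rho)$.

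By the central limit theorem in Wasserstein distance, the mean absolute value of such a sum differs from that of a Gaussian with the same variance by at most a constant times the ratio of the second total to the first (Chen et al., 2011, Chapter 3). Hence

$$\mathbb E\|\dot L\|_o=pn^2\big(\sqrt{2\rho/\pi}+O(1)\big).$$

Substituting this in (14) gives (12). ∎

### Proof of Corollary 7

**Proof** The Gaussian feature model is rotation invariant and almost surely satisfies the hypotheses of Theorem 4. A block of side $\lceil(1+\epsilon/2)\alpha_rn\rceil$ w.h.p. gives a $(1+\epsilon)\alpha_r$-corruption. So Theorems 4 and 5(c) give the first two rows of the table.

Theorem 6 gives the upper bound for the last two rows. If the $s_l,s_l'$ are bounded below, Theorem 5(b) attains it. If $s_l\equiv s$ and $s_l'\equiv s'$, then (F1) gives, w.h.p.,

$$\sin\theta_X\le\frac{s\,\|[\mathbf z_1\cdots\mathbf z_r]\|}{\sigma_{\min}([\mathbf u_1\cdots\mathbf u_r])}=(1+o(1))s,$$

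and likewise for $\theta_Y$. So Theorem 5(a) applies with $\eta=\min\{1,(1+o(1))ss'\}$ and attains the bound.

If $rss'=O(1)$, apply Theorem 5(a) with $\epsilon=1/8$ and $\eta=C/r$, for a large enough constant $C$. Then $\rho_0\le\rho\le2C$, so the corrected fraction is bounded below by a positive constant. ∎
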